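# Paying for the cheaper search direction at every node in shortest path problems with two or three objectives

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network optimization; Multiobjective path problems; Bidirectional search; Output-sensitive complexity

## Abstract

A labeling method for the one-to-one multiobjective shortest path problem computes forward labels from the origin, backward labels from the destination, or both. We ask whether the problem can be solved by paying, at each node separately, only for the smaller of the two label sets. Let $K_v$ be one plus the size of the smaller set at node $v$, and let $K$ and $K_{\max}$ be the sum and the maximum of these numbers. The network has $n$ nodes, $m$ arcs and integer costs between $0$ and $2^L$. For two objectives, we list the non-dominated points in $O(nL(K\log K+mK_{\max}))$ time per point. For three objectives, we compute them all in time polynomial in $n$, $m$, $L$ and $K$. For four objectives, no such polynomial bound is possible unless P = NP. We also give biobjective networks with $K_{\max}\le 3$ on which the bidirectional biobjective Dijkstra algorithm generates exponentially many labels.

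## 1. Introduction

In the *multiobjective shortest path* (MSP) problem, every arc of a directed network has $d$ costs. The one-to-one version asks for the set $Z$ of non-dominated cost vectors of the paths from an origin $s$ to a destination $t$, together with one path for each vector. The case $d=2$ is the *biobjective shortest path* (BSP) problem.

The standard exact methods are the labeling methods that go back to Hansen (1980) and Martins (1984). Their effort depends on the labels at the intermediate nodes. If $N$ is the total number of non-dominated labels and $N_{\max}$ is the largest number at one node, the biobjective Dijkstra algorithm of Sedeño-Noda and Colebrook (2019) takes $O(N\log n+mN_{\max})$ time. Maristany de las Casas, Sedeño-Noda, and Borndörfer (2021) extend it to any $d$, with a bound polynomial in the same quantities. Some dependence on the intermediate nodes is needed: Bökler, Ehrgott, Morris, and Mutzel (2017) prove that no algorithm is polynomial in the input size and $|Z|$ unless P = NP, even for $d=2$.

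Labels can also be computed backward from $t$, and their number at a node can be very different in the two directions. Bidirectional methods are given by Righini and Salani (2006) for resource constrained paths and by Demeyer, Goedgebeur, Audenaert, Pickavet, and Demeester (2013) for the MSP problem. The BBDijkstra algorithm of Sedeño-Noda and Colebrook (2019) keeps a forward and a backward list at every node, prunes both with ideal points, and stops when either search is exhausted. Its number of iterations is therefore governed by the direction that is cheaper for the network as a whole. The later methods of Ahmadi, Tack, Harabor, and Kilby (2021) and Maristany de las Casas, Kraus, Sedeño-Noda, and Borndörfer (2023) are faster in practice. The bounds in the latter paper are again stated in terms of $N$ and $N_{\max}$.

This work asks whether the cheaper direction can be chosen *node by node*. Let $F_v$ and $B_v$ be the forward and backward labels of node $v$ that survive pruning. Can the measure

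$$\min\Big\{\sum_v |F_v|,\ \sum_v |B_v|\Big\}\qquad\text{be replaced by}\qquad K=\sum_v\big(1+\min\{|F_v|,|B_v|\}\big)\ ?$$

Choosing a good meeting point for the two searches is not enough. A path may first visit nodes where only $B_v$ is small and then nodes where only $F_v$ is small. Each search must then cross its expensive region before it reaches its cheap one.

We answer the question for every $d$, assuming non-negative integer costs. Time polynomial in the input size and $K$ is achievable for two objectives (Theorem 1) and for three (Theorem 2). It is not achievable for four or more unless P = NP (Theorem 3). To our knowledge, no bound in terms of $K$ was known. The algorithms are not told $K$ or the cheaper direction of any node. Their bounds contain polynomial factors that the labeling bounds do not, so they are not faster on every instance, but they can be exponentially faster (Proposition 3).

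Several of our tools are classical. Cost rounding is used for approximation by Hansen (1980) and Warburton (1987), and scaling is used for exact algorithms by Gabow (1985) and Dumitrescu and Boland (2003). Refining a state network only where necessary is the principle of dynamic discretization discovery (Boland, Hewitt, Marshall, & Savelsbergh, 2017). The counting argument in Section 4 is the usual one for approximating a hitting set (see Bar-Yehuda & Even, 1981). Chen, Holte, Zilles, and Sturtevant (2017) use its vertex cover form in single-objective bidirectional search. The new ingredients are the exchange arguments that bound the refined states in terms of $K$ (Lemmas 2 and 4) and the construction showing that this stops at three objectives.

The paper is organized as follows. Section 2 gives the notation and the measure $K$. Sections 3 and 4 present the algorithms for two and three objectives. Section 5 contains the lower bounds, and Section 6 concludes.

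## 2. The multiobjective shortest path problem

Let $G=(V,A)$ be a directed network with $n$ nodes and $m$ arcs, possibly parallel, and let $s\ne t$. Each arc $e$ has a cost vector $c_e=(c_e^1,\dots,c_e^d)$. The cost $c(p)$ of a path is the sum of the costs of its arcs, and $pq$ denotes concatenation. Paths may repeat nodes. A path that does not is *simple*.

**Assumption 1 (w.l.o.g.).** Every node lies on some $s$–$t$ path.

**Assumption 2.** All costs are integers in $[0,2^L]$, where $L\ge1$ is an integer.

Deleting cycles increases no cost, and each cost of a simple path is at most $W=(n-1)2^L$. Arithmetic operations are counted at unit cost.

**Definition 1.** For vectors, $y\le z$ is meant componentwise, and $y$ *dominates* $z$ if $y\le z$ and $y\neq z$. A path is *efficient*, and its cost is *non-dominated*, if no path with the same ends has a cost that dominates it.

Let $\bar F_v$ and $\bar B_v$ be the sets of non-dominated costs of the $s$–$v$ paths and of the $v$–$t$ paths, so that $Z=\bar F_t$. Let $g_v$ and $h_v$ be their ideal points. That is, $g_v^i$ is the distance from $s$ to $v$ and $h_v^i$ is the distance from $v$ to $t$ in objective $i$.

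**Definition 2.** The *surviving labels* of node $v$ are

$$F_v=\{y\in\bar F_v:\ \text{no } z\in Z \text{ satisfies } z\le y+h_v\},$$
$$B_v=\{y\in\bar B_v:\ \text{no } z\in Z \text{ satisfies } z\le g_v+y\}.$$

We call $v$ a *forward node* if $|F_v|\le|B_v|$, and a *backward node* otherwise. We set

$$K_v=1+\min\{|F_v|,|B_v|\},\qquad K=\sum_{v\in V}K_v,\qquad K_{\max}=\max_{v\in V}K_v .$$

These labels survive the pruning strategies of Sedeño-Noda and Colebrook (2019) even when all of $Z$ is known in advance. Our upper bounds therefore also hold with the larger sets $\bar F_v$ and $\bar B_v$.

Reversing all arcs exchanges $s$ with $t$, $g_v$ with $h_v$, and $F_v$ with $B_v$. We use this symmetry several times.

**Proposition 1.** *Let $q$ be an $s$–$v$ path such that no $z\in Z$ satisfies $z\le c(q)+h_v$. Then there is an $s$–$v$ path $r$ with $c(r)\le c(q)$ and $c(r)\in F_v$.*

**Proof.** Take an efficient $s$–$v$ path $r$ with $c(r)\le c(q)$. Any $z\le c(r)+h_v$ also satisfies $z\le c(q)+h_v$. □

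The next result shows that the output size is polynomial in $m$ and $K$.

**Proposition 2.** $|Z|\le mK_{\max}^2$.

**Proof.** For a forward node put $P_v=F_v\cup\{g_v\}$ and $S_v=\{h_v\}$. For a backward node put $P_v=\{g_v\}$ and $S_v=B_v\cup\{h_v\}$. Each of these sets has at most $K_v$ elements.

Let $p=p_1p_2$ be a simple efficient $s$–$t$ path, divided at a node $v$. We claim that $c(p_1)\in P_v$ or $c(p_2)\in S_v$. By symmetry, let $v$ be a forward node. The path $p_1$ is efficient. Hence, if $c(p_1)\notin F_v$, some $z\in Z$ satisfies $z\le c(p_1)+h_v\le c(p)$. Since $p$ is efficient, both inequalities are equalities, and $c(p_2)=h_v$.

We have $0\in P_s$ and $0\in S_t$. Let $v\neq t$ be the last node of $p$ whose prefix cost is in $P_v$, and let $e=(v,w)$ be the next arc. The suffix cost at $w$ is in $S_w$, so $c(p)\in P_v+c_e+S_w$. Summing over the arcs gives the bound. □

## 3. A scaling algorithm for the BSP problem

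### 3.1. Rounded costs

For an objective $i$ and a *level* $j\in\{0,\dots,L\}$, define

$$c_e^{i,j}=2^j\lceil c^i_e/2^j\rceil,\qquad \varepsilon_j=(n-1)(2^j-1).$$

Level $0$ gives the true costs, and $\varepsilon_0=0$. For $j\ge1$, the *children* of a multiple $a$ of $2^j$ are the elements of

$$\mathrm{Ch}_j(a)=\{a-\nu 2^{j-1}:\ \nu=0,\dots,n-1\}.$$

Put $I=\{0,2^L,\dots,(n-1)2^L\}$. We use three properties.

- **(R1)** Every path $q$ has $c^i(q)\le c^{i,j}(q)$. A simple path $p$ also has $c^{i,j}(p)\le c^i(p)+\varepsilon_j$.
- **(R2)** A simple path $p$ has $c^{i,L}(p)\in I$.
- **(R3)** A simple path $p$ has $c^{i,j-1}(p)\in \mathrm{Ch}_j(c^{i,j}(p))$ for $j\ge1$.

They hold because a simple path has at most $n-1$ arcs, and every arc satisfies $0\le c_e^{i,j}-c_e^i\le 2^j-1$, $\ c_e^{i,L}\in\{0,2^L\}$ and $c_e^{i,j}-c_e^{i,j-1}\in\{0,2^{j-1}\}$.

### 3.2. Determination of one non-dominated point

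Let $d=2$ and $U\ge h_s^2$. Among the $s$–$t$ paths with $c^2(p)\le U$, let $(x^*,y^*)$ be the lexicographically smallest cost, and let $p^*$ be a simple path with this cost.

At level $j$, the algorithm keeps a set $X_v$ of multiples of $2^j$ for each node $v$. The *state network* has a state $(v,a)$ for every $a\in X_v$. Each arc $e=(v,w)$ of $G$ gives an arc of length $c_e^2$ from $(v,a)$ to $(w,a+c_e^{1,j})$ whenever both states exist. Thus the first objective is rounded and the second is exact.

```
Function LexMin(U)
(1) X_v = I for all v in V;
(2) For j = L down to 0 do
(3)     Build the state network of level j;
(4)     Compute the distances D+(v,a) from (s,0);
(5)     μ = min{ a in X_t : D+(t,a) ≤ U };
(6)     If (j == 0) Return the path of G given by a shortest path to (t,μ);
(7)     Compute the distances D-(v,a) to the set { (t,a') : a' ≤ μ + ε_j };
(8)     Keep the states with D+(v,a) + D-(v,a) ≤ U;
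(9)     X_v = union of Ch_j(a) over the kept states (v,a), for all v in V;
```

**Lemma 1.** *At every level, $\mu$ exists and $x^*\le\mu\le x^*+\varepsilon_j$. The returned path has cost $(x^*,y^*)$.*

**Proof.** We show by induction that the state network of level $j$ contains the state $(v,c^{1,j}(p'))$ for every prefix $p'$ of $p^*$, where $v$ is the end of $p'$. For $j=L$ this is (R2).

Suppose it holds at level $j$. Then $\mu$ exists and $\mu\le c^{1,j}(p^*)\le x^*+\varepsilon_j$. Also, $\mu$ is the rounded first cost of a path with second cost at most $U$, so $\mu\ge x^*$ by (R1). It follows that $c^{1,j}(p^*)\le\mu+\varepsilon_j$. If $j\ge1$, line (8) therefore keeps all the states of $p^*$, and (R3) gives the claim at level $j-1$.

At level $0$ we obtain $\mu=x^*$, and the presence of $p^*$ gives $D^+(t,\mu)=y^*$. □

The function makes no reference to forward or backward nodes. Nevertheless, its number of states at each node is controlled by the smaller label set.

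**Lemma 2.** *At every level, $|X_v|\le5nK_v$ for all $v\in V$.*

**Proof.** At level $L$ we have $|X_v|=n$. Let $(v,a)$ be kept at a level $j\ge1$, and put $\bar a=x^*+2\varepsilon_j-a$. By Lemma 1 and (R1), there is an $s$–$t$ path $q=q_1q_2$, divided at $v$, with

$$c^1(q_1)\le a,\qquad c^1(q_2)\le\bar a,\qquad c^2(q)\le U. \tag{1}$$

We claim that

$$a\in[\theta,\theta+2\varepsilon_j]\quad\text{for some }\theta\in\{y^1:y\in F_v\}\cup\{x^*-h_v^1\}.$$

*Case 1)* Some $z\in Z$ satisfies $z\le c(q_1)+h_v$. Then $z^2\le c^2(q)\le U$, so $x^*\le z^1\le a+h_v^1$. Moreover, $h_v^1\le\bar a$. These two inequalities give the claim with $\theta=x^*-h_v^1$.

*Case 2)* There is no such $z$. Proposition 1 gives a path $r$ with $c(r)\le c(q_1)$ and $c(r)\in F_v$. Since $c^2(rq_2)\le U$, we have $x^*\le c^1(r)+\bar a$. Hence $c^1(r)\le a\le c^1(r)+2\varepsilon_j$, and the claim holds with $\theta=c^1(r)$.

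Reversing the network and exchanging $a$ with $\bar a$ preserves (1). Therefore we also have $\bar a\in[\theta,\theta+2\varepsilon_j]$ for some $\theta\in\{y^1:y\in B_v\}\cup\{x^*-g_v^1\}$.

Using the smaller of the two families, the kept values at $v$ lie in $K_v$ intervals of length $2\varepsilon_j$. Their children lie in $K_v$ intervals of length $2\varepsilon_j+(n-1)2^{j-1}\le5(n-1)2^{j-1}$. Each of these contains at most $5n$ multiples of $2^{j-1}$. □

### 3.3. Basic scheme, correctness and theoretical complexity

The complete algorithm is the usual $\varepsilon$-constraint scheme.

```
BScaling Algorithm
(1) U = W;
(2) While (U ≥ h_s^2) do
(3)     p = LexMin(U);  Output p and c(p);  U = c^2(p) - 1;
```

**Theorem 1.** *For $d=2$ and integer costs in $[0,2^L]$, BScaling lists $Z$ in lexicographic order, with one efficient path per point. It uses $O(nL(K\log K+mK_{\max}))$ time per point and $O(nmK_{\max})$ space.*

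**Proof.** By Lemma 1, each call returns the point of $Z$ with the smallest first cost among those with second cost at most $U$. The second cost decreases strictly along $Z$ in lexicographic order, so each point is listed exactly once.

By Lemma 2, a state network has $O(nK)$ states and $O(nmK_{\max})$ arcs. We keep the sets $X_v$ sorted. The arcs of the state network are then obtained by merging two lists for each arc of $G$. Line (9) forms a union of sorted intervals, in time linear in its input and output. With Fibonacci heaps (Fredman & Tarjan, 1987), lines (4) and (7) take $O(nK\log(nK)+nmK_{\max})$ time. There are $L+1$ levels, and $n\le K\le(m+1)K_{\max}$. □

By Proposition 2, the total time is polynomial in $n$, $m$, $L$ and $K$. A single call of *LexMin* solves the shortest path problem with one resource constraint.

## 4. Expanding the algorithm to three objectives

With three objectives, a state network must round two of them. The proof of Lemma 2 then fails, because replacing a prefix may correct the rounding error in one objective and leave the error in the other. We therefore refine the states individually and correct two errors at once.

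### 4.1. Marks, links and triangles

Fix a non-negative integer vector $u$. We first consider whether some $s$–$t$ path has cost at most $u$.

A *mark* is a tuple $\sigma=(i,j,v,a)$ consisting of an objective, a level, a node and a multiple of $2^j$. Initially, the *present* marks are all $(i,L,v,a)$ with $a\in I$. *Splitting* a present mark $(i,j,v,a)$ with $j\ge1$ makes the marks $(i,j-1,v,a')$ present for all $a'\in\mathrm{Ch}_j(a)$. A split mark remains present. Marks of level $0$ are never split.

**Definition 3.** An $s$–$t$ path $q$ *visits* the mark $(i,j,v,a)$ if some prefix $q'$ of $q$ ends at $v$ and has $c^{i,j}(q')=a$. The path is *$(i,j)$-tracked* if $c^{i,j}(q)\le u^i+\varepsilon_j$ and all the marks of objective $i$ and level $j$ that it visits are present.

**Definition 4.** Let $\{i,i',i''\}=\{1,2,3\}$. An $s$–$t$ path $q$ *links* the marks $(i,j,v,a)$ and $(i',j',w,b)$ if it visits both, is $(i,j)$-tracked and $(i',j')$-tracked, and has $c^{i''}(q)\le u^{i''}$. A *triangle* is a set of three present unsplit marks, one of each objective, every two of which are linked by some path.

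The three paths of a triangle may be different. In the following function, $R$ is a budget, and all choices are made by a fixed deterministic rule.

```
Function Test(u, R)
(1) Make the initial marks present and unsplit;
(2) Repeat R + 1 times
(3)     If (there is no triangle) Return Empty;
(4)     Choose a triangle T;
(5)     If (two marks of T have level 0) Return a path that links them;
(6)     Split every mark of T with positive level;
(7) Return Overflow;
```

**Lemma 3.** *A path returned by Test has cost at most $u$. If Test returns Empty, no $s$–$t$ path has cost at most $u$. The running time is polynomial in $n$, $m$, $L$ and $R$.*

**Proof.** The first statement follows from Definition 4, since level $0$ is exact.

For the second, let $p$ be a simple $s$–$t$ path with $c(p)\le u$, and consider any moment of the execution. For each $i$, let $j_i$ be the largest level at which $p$ visits a mark $\sigma_i$ of objective $i$ that has not been split. This level exists because marks of level $0$ are never split. All the marks of objective $i$ and level $j_i$ visited by $p$ are present, by (R2) if $j_i=L$ and by (R3) otherwise. By (R1), $p$ is then $(i,j_i)$-tracked. Thus $p$ links every two of $\sigma_1,\sigma_2,\sigma_3$, and a triangle exists.

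At most $Q=3n^2+3n(R+1)$ marks are ever present. To decide whether two given marks, with objectives and levels $(i,j)$ and $(i',j')$, are linked, form the states $(v,a,a')$ for which $(i,j,v,a)$ and $(i',j',v,a')$ are present. Add two bits recording which of the given marks have been visited. The arcs of $G$ induce arcs between these at most $4Q^2$ states, with lengths $c^{i''}$. One shortest path computation decides whether a linking path exists and finds one. Triangles are then found by examining all triples of marks. □

### 4.2. Bounding the number of splits

We call $u$ *undominated* if no $s$–$t$ path has a cost that dominates $u$. This means that either $u\in Z$ or no $s$–$t$ path has cost at most $u$. The next notion is used only in the analysis.

**Definition 5.** Let $\sigma=(i,j,v,a)$ and $\bar a=u^i+\varepsilon_j-a$.

- $\sigma$ is *forward-critical* if $j\ge1$ and $a\in[\theta,\theta+\varepsilon_j]$ for some $\theta\in\{y^i:y\in F_v\}\cup\{u^i-h_v^i\}$.
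- $\sigma$ is *backward-critical* if $j\ge1$ and $\bar a\in[\theta,\theta+\varepsilon_j]$ for some $\theta\in\{y^i:y\in B_v\}\cup\{u^i-g_v^i\}$.

A mark is *critical* if it is a forward-critical mark at a forward node or a backward-critical mark at a backward node.

**Lemma 4.** *Let $u$ be undominated, and let $\sigma$ and $\tau$ be linked marks, not both of level $0$. Then at least one of them is forward-critical, and at least one of them is backward-critical.*

**Proof.** Let $q$ link the marks. Name the marks and number the objectives so that $\sigma=(1,j,v,a)$, $\tau=(2,j',w,b)$ and $q=q_1q_2q_3$, where $\sigma$ is visited at the end of $q_1$ and $\tau$ at the end of $q_1q_2$. Any of the three parts may be empty. Put $\bar a=u^1+\varepsilon_j-a$ and $\bar b=u^2+\varepsilon_{j'}-b$. By (R1) and Definition 4,

$$c^1(q_1)\le a,\quad c^1(q_2q_3)\le\bar a,\quad c^2(q_1q_2)\le b,\quad c^2(q_3)\le\bar b,\quad c^3(q)\le u^3. \tag{2}$$

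Suppose that neither mark is forward-critical. From $h_v^1\le\bar a$ we get $a\le u^1-h_v^1+\varepsilon_j$. If $j\ge1$, then $a$ lies outside $[u^1-h_v^1,\ u^1-h_v^1+\varepsilon_j]$, and so it lies below this interval. The same reasoning applies to $b$. Therefore

$$a+h_v^1\le u^1\ \ (\text{strictly if } j\ge1),\qquad b+h_w^2\le u^2\ \ (\text{strictly if } j'\ge1). \tag{3}$$

*Step 1)* We find an $s$–$v$ path $r$ with $c(r)\le c(q_1)$ and $c^1(rq_2q_3)\le u^1$, the latter strictly if $j\ge1$.

If $j=0$, take $r=q_1$. Otherwise, the vector $c(q_1)+h_v$ dominates $u$. Indeed, its first coordinate is less than $u^1$ by (3). Its second is at most $c^2(q_1q_2)+h_w^2\le u^2$, and its third is at most $c^3(q)\le u^3$. Since $u$ is undominated, no $z\in Z$ satisfies $z\le c(q_1)+h_v$. Proposition 1 gives $r$ with $c(r)\le c(q_1)$ and $c(r)\in F_v$. Now $c^1(r)\le a$ and $\sigma$ is not forward-critical, so $c^1(r)<a-\varepsilon_j$. Hence

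$$c^1(rq_2q_3)<a-\varepsilon_j+\bar a=u^1 .$$

*Step 2)* We find an $s$–$w$ path $r'$ with $c(r')\le c(rq_2)$ and $c^2(r'q_3)\le u^2$, the latter strictly if $j'\ge1$.

If $j'=0$, take $r'=rq_2$. Otherwise, $c(rq_2)+h_w$ dominates $u$. Its first and third coordinates are at most those of $c(rq_2q_3)$, hence at most $u^1$ and $u^3$. Its second is at most $b+h_w^2<u^2$. As before, Proposition 1 gives $r'$ with $c(r')\le c(rq_2)$ and $c(r')\in F_w$. Since $c^2(r')\le b$ and $\tau$ is not forward-critical, $c^2(r')<b-\varepsilon_{j'}$. Hence $c^2(r'q_3)<u^2$.

We have $c(r'q_3)\le c(rq_2q_3)\le c(q)$. Thus $c(r'q_3)\le u$ in all three objectives, strictly in at least one. This contradicts the assumption on $u$.

The argument used only the inequalities (2). They keep their form in the reversed network when $a,b$ are exchanged with $\bar a,\bar b$ and the two marks are taken in the opposite order. This proves the statement about backward-critical marks. □

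Both replacements in this proof are made in the same direction. A linked pair may therefore contain no critical mark when one of its nodes is forward and the other is backward. This is why *Test* works with triangles.

**Lemma 5.** *If $u$ is undominated and $R\ge3nLK$, then Test$(u,R)$ does not return Overflow.*

**Proof.** Fix an objective, a level $j\ge1$ and a node $v$. The values of the corresponding critical marks lie in $K_v$ intervals of length $\varepsilon_j$, each containing at most $n$ multiples of $2^j$. So there are at most $3nLK$ critical marks in total.

Consider an execution of line (6). Two of the three marks of $T$ are both at forward nodes or both at backward nodes. They are linked, and by line (5) they are not both of level $0$. By Lemma 4, one of them is critical. This mark has positive level, so it is now split for the first time. Hence line (6) is executed at most $3nLK\le R$ times. □

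### 4.3. Basic scheme, correctness and theoretical complexity

Lemma 5 gives no bound when $u$ is dominated, and $K$ is unknown. We handle both points by treating *Overflow* as a provisional positive answer and decreasing $u$ until it is undominated.

```
Function FindPoint(u)
(1) For R = 1, 2, 4, ... do
(2)     If (Test(u,R) == Empty) Return None;
(3)     y = u;
(4)     For i = 1, 2, 3 do
(5)         low = -1;
(6)         While (y^i - low > 1) do
(7)             y' = y with coordinate i replaced by floor((low + y^i)/2);
(8)             If (Test(y',R) == Empty) low = y'^i; Else y = y';
(9)     If (Test(y,R) returns a path p) Return p;
```

**Lemma 6.** *Let $u\in\{0,\dots,W\}^3$. FindPoint$(u)$ returns an efficient $s$–$t$ path of cost at most $u$ if one exists, and None otherwise. Its running time is polynomial in $n$, $m$, $L$ and $K$.*

**Proof.** By Lemma 3, the answer *Empty* is correct for every $R$, and so the answer *None* is correct. For the same reason, when the bisection on coordinate $i$ ends, no $s$–$t$ path has cost at most $y$ and $i$th cost at most $y^i-1$. This remains true as $y$ decreases. Since costs are integers, $y$ is undominated at line (9). A path returned there has cost exactly $y$ and is efficient.

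The vector $y$ at line (9) is one on which *Test*, with the same $R$, has already given an answer other than *Empty*. If $R\ge3nLK$, Lemma 5 excludes *Overflow*, so the answer is a path. The function therefore stops with $R<6nLK$. It calls *Test* $O(L+\log n)$ times for each value of $R$, and Lemma 3 bounds the time of each call. □

**Theorem 2.** *For $d=3$ and integer costs in $[0,2^L]$, the set $Z$ and one efficient path per point can be computed deterministically in time polynomial in $n$, $m$, $L$ and $K$.*

**Proof.** We use a grid of bounds, as in Laumanns, Thiele, and Zitzler (2006). Let $Z'$ be the set of points found so far, initially empty, and let

$$\Gamma=\prod_{i=1}^3\big(\{W\}\cup\{z^i-1:\ z\in Z',\ z^i\ge1\}\big).$$

Call $u\in\Gamma$ *open* if no $z\in Z'$ satisfies $z\le u$ and *FindPoint*$(u)$ has not yet returned *None*. While an open $u$ exists, call *FindPoint*$(u)$ and add the cost of any returned path to $Z'$.

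Each call finds a new point of $Z$ or closes a grid point permanently. There are thus at most $|Z|+(|Z|+1)^3$ calls. Proposition 2 and Lemma 6 give the time bound.

Suppose that some $z_*\in Z$ is not in $Z'$, and let $u$ be the least point of $\Gamma$ with $z_*\le u$. Each $z\in Z'$ has a coordinate with $z^i>z_*^i$, and there $u^i\le z^i-1$. Moreover, *FindPoint*$(u)$ cannot return *None*. Hence $u$ is open, and the procedure has not ended. □

## 5. Lower bounds

Both results of this section use the same acyclic network. Its nodes, in order, are

$$s=v_k,\ v_{k-1},\dots,v_0,\ w_0,\ w_1,\dots,w_k=t .$$

There are three kinds of arcs.

- *Chain arcs.* For $l=1,\dots,k$, there are two arcs from $v_l$ to $v_{l-1}$ and two arcs from $w_{l-1}$ to $w_l$. There is also one arc from $v_0$ to $w_0$, called the *bridge*.
- *Entry arcs.* For $l=0,\dots,k-1$, there are two arcs from $s$ to $w_l$.
- *Exit arcs.* For $l=0,\dots,k-1$, there are two arcs from $v_l$ to $t$.

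A *chain path* uses chain arcs only. Every other $s$–$t$ path uses exactly one entry or exit arc.

We allow negative costs in the description. To restore Assumption 2, add to each cost of each arc a large constant times the number of positions by which the arc advances. This translates the costs of all paths between two given nodes by the same vector. It changes neither dominance nor the outcome of the pruning tests.

### 5.1. Bidirectional labeling with two objectives

**Definition 6.** A *two-sided labeling method* generates paths from $s$ and paths to $t$, called labels. Each non-empty label extends a previously generated one by an arc. A generated $s$–$v$ path $q$ may be discarded only if

- (a) another $s$–$v$ path has cost at most $c(q)$, or
- (b) for every $y$ in the convex hull of the costs of the $v$–$t$ paths, some $z\in Z$ satisfies $z\le c(q)+y$.

The symmetric rules apply to paths to $t$. The method may stop only when every $s$–$t$ path has a discarded prefix, has a discarded suffix, or consists of a generated prefix, at most one arc and a generated suffix.

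Rule (b) includes pruning by ideal points, by the nadir point of $Z$ and by weighted-sum lower bounds. The order of the extensions is arbitrary. In particular, the definition covers the unidirectional and bidirectional algorithms of Sedeño-Noda and Colebrook (2019). It does not cover rules that derive new bounds from the labels of the opposite search.

**Proposition 3.** *For every $k\ge1$ there is a BSP instance with $n,m,L=O(k)$ and $K_{\max}\le3$ on which every two-sided labeling method generates at least $2^k$ labels.*

**Proof.** Put $\Delta=2^k$ and $H=2(k+1)\Delta$. The bridge has cost $0$. Each pair of chain arcs with index $l$ has costs $(0,0)$ and $(2^{l-1},-2^{l-1})$. The two entry arcs to $w_l$, and also the two exit arcs from $v_l$, have costs

$$(-H,0)-(l+2)\Delta(1,1)\qquad\text{and}\qquad(0,-H)-(l+2)\Delta(1,1).$$

The instance is symmetric under reversal. A chain path within one half of the network has both costs in $(-\Delta,\Delta)$. Hence, for $l<k$, every $s$–$w_l$ path costs at least as much as one of the two entry arcs to $w_l$. So $|\bar F_{w_l}|\le2$, and symmetrically $|\bar B_{v_l}|\le2$. Since $|\bar F_s|=|\bar B_t|=1$, we get $K_{\max}\le3$.

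Let $q$ be an $s$–$v_l$ path. All such paths have distinct costs on the line $y^1+y^2=0$, so rule (a) does not apply to $q$. Extend $q$ to $v_0$ by arcs of cost zero, and then by either exit arc. The average of the two resulting costs has both coordinates less than

$$\Delta-H/2-2\Delta=-(k+2)\Delta .$$

Every $s$–$t$ path has a coordinate greater than $-(k+2)\Delta$, so rule (b) does not apply either. By symmetry, no $w_l$–$t$ path can be discarded.

If fewer than $2^k$ labels have been generated, then some $s$–$v_0$ path and some $w_0$–$t$ path have not been generated. Join them by the bridge. The resulting path has no discarded prefix or suffix, and at least three of its arcs lie outside its generated prefixes and suffixes. The method cannot stop. □

By Theorem 1 and Proposition 2, BScaling solves these instances in time polynomial in $k$.

### 5.2. Four objectives

With $d$ objectives, the argument of Section 4 would need $d-1$ out of $d$ marks to share a direction. This is guaranteed only for $d\le3$. The following construction assigns two objectives to each direction. It builds on the knapsack chain with two bypasses of Bökler et al. (2017), and on the time-out argument of Lawler, Lenstra, and Rinnooy Kan (1980) used there.

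**Theorem 3.** *Let $d\ge4$ be fixed.*

*(i) Unless P = NP, no algorithm computes $Z$ in time polynomial in the input size and $K$.*

*(ii) Unless NP = RP, no polynomial-time algorithm computes $Z$ on all instances with $K_{\max}\le4$.*

*Both statements hold for acyclic networks, and also when $K_v$ is defined with the unpruned sets $\bar F_v$ and $\bar B_v$.*

**Proof.** It suffices to take $d=4$, since further objectives can be set to zero. Consider a SUBSET SUM instance with positive integers $\lambda_1,\dots,\lambda_k$ and target $\Lambda$. Let $S$ be the number of vectors $\alpha\in\{0,1\}^k$ with $\lambda\cdot\alpha=\Lambda$. Write

$$\langle X,Y\rangle=(X,-X,Y,-Y),\qquad M=2^{k+1},\qquad [\alpha]=\sum_{l=1}^k\alpha_l2^{k-l}.$$

The chain arcs have the following costs.

| Arcs | Costs |
|---|---|
| $v_l\to v_{l-1}$ | $\alpha_l\,\langle M\lambda_l+2^{k-l},\ -2^{k-l}\rangle$ for $\alpha_l=0,1$ |
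| bridge | $\langle -M\Lambda,\ -M\Lambda\rangle$ |
| $w_{l-1}\to w_l$ | $\beta_l\,\langle -2^{k-l},\ M\lambda_l+2^{k-l}\rangle$ for $\beta_l=0,1$ |

Let $H$ be the sum of the absolute values of all entries of these cost vectors, and put $H_l=(l+1)H$. The other arcs have the following costs.

| Arcs | First arc | Second arc |
|---|---|---|
| $s\to w_l$ | $(2^{k-l},-H_l,-H_l,-H_l)$ | $(-H_l,\,1,-H_l,-H_l)$ |
| $v_l\to t$ | $(-H_l,-H_l,\,2^{k-l},-H_l)$ | $(-H_l,-H_l,-H_l,\,1)$ |

The instance has polynomial size. It is unchanged if we reverse the arcs, exchange $v_l$ with $w_l$, and exchange objectives $1,2$ with $3,4$.

*Claim 1. Some $s$–$t$ path has cost at most $0$ if and only if $S>0$.*

The chain path with choices $\alpha,\beta$ has cost

$$\big\langle M(\lambda\cdot\alpha-\Lambda)+[\alpha]-[\beta],\ \ M(\lambda\cdot\beta-\Lambda)+[\beta]-[\alpha]\big\rangle .$$

This vector is at most $0$ exactly when both arguments vanish. Since $|[\alpha]-[\beta]|<M$, this means $\alpha=\beta$ and $\lambda\cdot\alpha=\Lambda$.

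A path using the first entry arc to $w_l$ has first cost at least $2^{k-l}-\sum_{\nu=l+1}^k2^{k-\nu}=1$. A path using the second entry arc has second cost at least $1$. The exit arcs are symmetric. This proves Claim 1.

*Claim 2. Every node $v$ has $\min\{|\bar F_v|,|\bar B_v|\}\le2+S$.*

This is clear for $s$ and $t$. By symmetry, it remains to bound $|\bar F_{w_l}|$ for $l<k$. For $l\ge1$, an entry arc to $w_{l-1}$ followed by a chain arc costs at least as much as the corresponding entry arc to $w_l$. By induction, every $s$–$w_l$ path that uses an entry arc costs at least as much as one of the two entry arcs to $w_l$.

A chain path from $s$ to $w_l$ has a cost $\langle X,Y\rangle$ whose entries are all at least $-H$, with

$$X=M(\lambda\cdot\alpha-\Lambda)+[\alpha]-\sum_{\nu=1}^{l}\beta_\nu2^{k-\nu}.$$

If $X\ge2^{k-l}$, the path costs at least as much as the first entry arc. If $X\le-1$, it costs at least as much as the second. In the remaining case, $0\le X<2^{k-l}$. Then $|M(\lambda\cdot\alpha-\Lambda)|<2^k+2^k=M$, so $\alpha$ is a solution. Moreover, $\sum_{\nu\le l}\beta_\nu2^{k-\nu}$ is the largest multiple of $2^{k-l}$ not exceeding $[\alpha]$, so $\beta_\nu=\alpha_\nu$ for all $\nu\le l$. There are at most $S$ such paths, and Claim 2 follows.

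For (i), suppose that an algorithm has a non-decreasing polynomial time bound in the input size and $K$. Run it for the time allowed when $K=3n$. If it stops, Claim 1 decides the SUBSET SUM instance from $Z$. If it does not stop, then $K>3n$, and $S>0$ by Claim 2. Hence P = NP.

For (ii), Claim 2 gives $K_{\max}\le4$ whenever $S\le1$. The algorithm would therefore decide the SUBSET SUM instances with at most one solution in polynomial time. Satisfiability reduces to SUBSET SUM with the number of solutions preserved: introduce one variable per gate and apply the digit construction of Cormen, Leiserson, Rivest, and Stein (2009, Section 34.5.5). Valiant and Vazirani (1986) prove that NP = RP if some polynomial-time algorithm decides satisfiability correctly on all formulas with at most one satisfying assignment. □

## 6. Conclusions

The two label lists that a bidirectional method keeps at each node suggest measuring an instance by the shorter list, node by node. For non-negative integer costs, the one-to-one MSP problem can be solved in time polynomial in this measure and the input size when there are two or three objectives. Unless P = NP, this is impossible with four. The positive results include the shortest path problem with one or two upper bounds on total resource consumption, since an optimal solution can be read from $Z$.

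Our results are theoretical, and we report no computational experiments. The polynomial in Theorem 2 has not been optimized. Future lines of research include reducing the factor $nL$ in Theorem 1, sharing work between consecutive calls of *LexMin*, and measuring on road and grid networks how much smaller $K$ is than the number of labels of the better single direction.
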